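# A Converse for Restricted Isometries on the Image of Real Bilinear Maps: The Gaussian Rate Is Order-Optimal for Balanced Inputs at Fixed Distortion

Claude

*Autonomous unpublished manuscript*

*Abstract*—A Gaussian matrix with $\mathcal O(n/\delta^2)$ rows preserves the norm of every simple tensor $\mathbf x\otimes\mathbf y$, $\mathbf x,\mathbf y\in\mathbb R^n$, up to distortion $\delta$. Over the reals the usual rank argument gives no converse, because exact identities such as those of Hurwitz and Radon evade it. We show that for $(\ln n)^{-1/2}\le\delta\le 1/2$ no matrix does better: the least number of rows is $\Theta(n/\delta^2)$. For smaller $\delta$ we prove the weaker lower bound $\Omega(\min\{n\delta^{-3/2},n^{6/5}\})$. The same bounds hold for sparse circular convolutions on a single known pair of properly separated supports. The proof shows that a small spectral norm forces all higher odd moments of the partially transposed Gram operator to be small. This also gives the lower bound $n\ln n/(32B)$ for complex sum-of-squares formulas whose squared moduli add up to at most $B$ on real unit inputs.

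## I. INTRODUCTION

When neither the transmitted signal $\mathbf x\in\mathbb R^S$ nor the channel state $\mathbf y\in\mathbb R^F$ is known, a receiver has to sample the whole image of a bilinear map. Walk and Jung [1] showed that, under a restricted norm multiplicativity property, a Gaussian matrix is nearly isometric on this image with a number of rows proportional to $S+F$. Their exactly norm multiplicative example is the tensor product, which arises as a circular convolution with properly separated supports. For this example Gordon's theorem [2] gives distortion $\delta$ with

$$M=\mathcal O\big((S+F)/\delta^2\big)\tag{1}$$

rows. Related upper bounds are known for low-rank matrices [3] and for images of general polynomial maps [4].

This paper asks whether a matrix adapted to the bilinear structure can beat (1). The optimality of the Johnson–Lindenstrauss lemma [5] does not decide this, since it concerns specially constructed point sets. For complex inputs, or if all matrices of rank two must be preserved, the rank argument of [6] gives $M=\Omega(\min\{(S+F)/\delta^2,SF\})$. In the real rank-one setting of [1] that bound is false. The Hurwitz–Radon construction achieves $\delta=0$ with $M=F$ when $F$ is a power of two and $S\le2\log_2F$. It also achieves $\delta=0$ with $M=\mathcal O(n^2/\log n)$ when $S=F=n$ [7].

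The question is thus the approximate form of Hurwitz's problem on compositions of sums of squares. The classical topological lower bounds for that problem do not exceed $2n$ [7]. Hrubeš, Wigderson and Yehudayoff proved $\Omega(n^{6/5})$ for exact formulas with integer coefficients [8]. They also showed that a bound $n^{1+\epsilon}$ for complex coefficients would give exponential lower bounds for non-commutative circuits [9]. Hrubeš constructed complex formulas with $\mathcal O(n^{1.62})$ squares [10]. None of these results determines how $M$ depends on $\delta$.

We prove that (1) is optimal up to an absolute constant when $S=F=n$ and $(\ln n)^{-1/2}\le\delta\le1/2$. This covers every fixed $\delta\le1/2$ once $n$ is large. A map that beats (1) by a large factor has a Gram operator $Q\succeq0$ whose partial transpose is close to $-Q$. We show that the large eigenvalues of the partial transpose must instead be balanced between the two signs.

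Two ideas come from quantum information theory. Nezami and Walter [11] used the third moment of a partial transpose to detect GHZ correlations in stabilizer states. Weak multiplicativity of tensor norms was studied for random instances by Montanaro [12] and established in general in [13]. We include a direct proof of the version needed here.

Section II states and proves the main theorem and the moment bound behind it. Section III treats sparse convolutions, norm bounds of bilinear maps, smaller distortions and complex formulas. Section IV states what remains open.

## II. MAIN RESULT

Every bilinear map $T\colon\mathbb R^S\times\mathbb R^F\to\mathbb R^M$ has the form $T(\mathbf x,\mathbf y)=\Phi(\mathbf x\otimes\mathbf y)$ for a matrix $\Phi$ with $M$ rows. A restricted isometry on the simple tensors is therefore the same thing as an almost norm multiplicative map.

*Definition 1:* A bilinear map $T\colon\mathbb R^S\times\mathbb R^F\to\mathbb R^M$ is *$\delta$-normed* if for all $\mathbf x,\mathbf y$

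$$(1-\delta)\|\mathbf x\|^2\|\mathbf y\|^2\le\|T(\mathbf x,\mathbf y)\|^2\le(1+\delta)\|\mathbf x\|^2\|\mathbf y\|^2.\tag{2}$$

We write $\mu(S,F,\delta)$ for the least $M$ for which such a map exists.

*Remark 1:* By symmetry we assume $S\le F$ throughout. For $\delta<1$ and $\mathbf x\ne\mathbf 0$ the map $T(\mathbf x,\cdot)$ is injective, so $\mu(S,F,\delta)\ge F$.

### A. Notation

We identify $\mathbb R^S\otimes\mathbb R^F$ with the $S\times F$ matrices. For operators, $\|\cdot\|_p$ is the Schatten norm and $\|\cdot\|_\infty$ is the operator norm.

For a real tensor $U$ of order three, $\|U\|_2$ is the Euclidean norm of its entries. Its *spectral norm* $\|U\|_\sigma$ is the maximum of $\langle U,\mathbf x\otimes\mathbf y\otimes\mathbf z\rangle$ over real unit vectors. The Kronecker product $U\boxtimes U'$ is the tensor product with corresponding modes merged, so it again has order three.

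A bilinear map $U$ is identified with the tensor formed by its $S\times F$ slices $U_k$, where $U(\mathbf x,\mathbf y)=(\mathbf x^TU_k\mathbf y)_k$. Then $\|U\|_\sigma$ is the maximum of $\|U(\mathbf x,\mathbf y)\|$ over unit vectors. For maps $U,V$ with equally many slices, define operators on $S\times F$ matrices by

$$Q_U(X)=\sum_k\langle U_k,X\rangle U_k,\qquad G_{U,V}(X)=\sum_kU_kX^TV_k.\tag{3}$$

For the map $T$ we write $Q=Q_T$ and $G=G_{T,T}$. The Gram operator $Q$ is positive semidefinite of rank at most $M$. The operator $G$ is its *partial transpose*, that is, $G_{(i,a),(j,b)}=Q_{(i,b),(j,a)}$. In particular $G$ is symmetric and $\|G\|_2=\|Q\|_2$.

For $H\succeq0$ on $\mathbb C^S\otimes\mathbb C^F$, let $\operatorname{sep}(H)$ be the maximum of $\langle\mathbf x\otimes\mathbf y,H(\mathbf x\otimes\mathbf y)\rangle$ over *complex* unit vectors. We set

$$\nu(U):=\operatorname{sep}(Q_U^2)^{1/4}.$$

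### B. Main Theorem

*Theorem 1:* For all $S,F\in\mathbb N$ and $0<\delta\le1/2$,

$$\frac1{600}\min\Big\{\frac{S+F}{\delta^2},\ \sqrt{SF}\,\ln(SF)\Big\}\le\mu(S,F,\delta)\le9\,\frac{S+F}{\delta^2}.\tag{4}$$

In particular $\mu(n,n,\delta)=\Theta(n/\delta^2)$ for $(\ln n)^{-1/2}\le\delta\le1/2$. For fixed $\delta\in(0,1/2]$,

$$\frac{2-\sqrt2}{4}(1-\delta)^2\le\liminf_{n\to\infty}\frac{\delta^2\mu(n,n,\delta)}{n}\le\limsup_{n\to\infty}\frac{\delta^2\mu(n,n,\delta)}n\le16.\tag{5}$$

The upper bounds are standard. The lower bounds rest on the following estimate, which does not depend on the number of slices.

*Theorem 2 (Odd moments):* Let $U,V$ be real bilinear maps on $\mathbb R^S\times\mathbb R^F$ with equally many slices and $\|U\|_\sigma,\|V\|_\sigma\le1$. Then for every odd $j\ge3$

$$\big|\operatorname{tr}G_{U,V}^{\,j}\big|\le(2S)^{3/4}(SF)^{j/2}.\tag{6}$$

*Remark 2:* Let $S=F=n$ and suppose that $G_{U,V}$ is symmetric. Order $n$ eigenvalues of size of order $n$ contribute order $n^{j+1}$ in absolute value, whereas (6) allows only order $n^{j+3/4}$. Such eigenvalues must therefore cancel. The third moment alone gives the exponent $3/2$ of $1/\delta$ (Corollary 1), because a few outlying eigenvalues may offset the bulk. To reach the exponent $2$ we use all odd moments together.

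We first prove Theorem 1, assuming Theorem 2.

*Lemma 1:* If $T$ is $\delta$-normed, then $\operatorname{tr}Q\ge(1-\delta)SF$ and

$$Q+G=2(I+E),\qquad\|E\|_\infty\le\delta S,\qquad\|E\|_2\le\delta S\sqrt F.\tag{7}$$

*Proof:* The trace bound is (2) summed over pairs of basis vectors. Define $E$ by the identity in (7), and put $e(\mathbf x,\mathbf y,\mathbf x',\mathbf y')=\langle\mathbf x\otimes\mathbf y,E(\mathbf x'\otimes\mathbf y')\rangle$. This form equals

$$\tfrac12\langle T(\mathbf x,\mathbf y),T(\mathbf x',\mathbf y')\rangle+\tfrac12\langle T(\mathbf x,\mathbf y'),T(\mathbf x',\mathbf y)\rangle-\langle\mathbf x,\mathbf x'\rangle\langle\mathbf y,\mathbf y'\rangle.$$

It is symmetric in $\mathbf x,\mathbf x'$ and, separately, in $\mathbf y,\mathbf y'$. By (2), $|e(\mathbf x,\mathbf y,\mathbf x,\mathbf y)|\le\delta$ on unit vectors. A symmetric bilinear form attains its norm on the diagonal. Using this twice gives $|e|\le\delta$ on all quadruples of unit vectors. Hence $E$ is an $S\times S$ array of $F\times F$ blocks, each of operator norm at most $\delta$. Both norm bounds follow. ∎

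*Proof of Theorem 1:* Let $T$ be $\delta$-normed, put $n=\sqrt{SF}$, and fix $0<\eta\le1/25$. The main step is the implication

$$M\le\frac\eta{12}\,n\ln n\quad\Longrightarrow\quad\|Q+G\|_2^2\ge(2-\sqrt2-7\eta)\|Q\|_2^2.\tag{8}$$

To prove it, divide $Q$ and $G$ by $(1+\delta)n$ and call the results $\tilde Q$ and $\tilde G$. Put

$$v=M/n\ge1,\qquad a=v/\eta\ge25,\qquad\tau=\operatorname{tr}\tilde Q,\qquad q=\|\tilde Q\|_2=\|\tilde G\|_2.$$

Lemma 1 gives $\tau\ge n/3$, and the rank bound gives $\tau^2\le Mq^2$. Therefore

$$q^2\ge\frac n{9v},\qquad\tau\le3vq^2.\tag{9}$$

Consider the odd entire functions

$$\phi(s)=\frac2\pi\int_0^s\frac{\sin^2r}{r^2}\,dr,\qquad g(\lambda)=\lambda^2\phi(a\lambda).$$

For $s>0$ we have $0\le\phi(s)\le1$ and $1-\phi(s)\le1/s$. The Taylor series of $g$ contains only odd powers $j\ge3$. The absolute values of its coefficients sum to at most $\int_0^a(\sinh r/r)^2dr\le e^{2a}$.

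Theorem 2 with $U=V=T/\sqrt{1+\delta}$ gives $|\operatorname{tr}\tilde G^j|\le2n^{3/4}$ for all these $j$. Consequently

$$|\operatorname{tr}g(\tilde G)|\le2n^{3/4}e^{2a}\le18a\,e^{2a}n^{-1/4}\,\eta q^2\le\eta q^2.\tag{10}$$

The second step uses (9). The last uses $18a\le e^a$ and $a\le(\ln n)/12$, which is the hypothesis of (8).

Let $\chi(\lambda)=\max\{\lambda,0\}\,\phi(a\lambda)$. For every real $\lambda$,

$$\lambda\le\chi(\lambda)+\frac1a,\qquad2\chi(\lambda)^2\le\lambda^2+g(\lambda).$$

Apply both inequalities to the eigenvalues of $-\tilde G$. The first gives $-\tilde G\preceq\chi(-\tilde G)+I/a$. The second, together with (10), gives $2\|\chi(-\tilde G)\|_2^2\le(1+\eta)q^2$. Since $\tilde Q\succeq0$, the Cauchy–Schwarz inequality and (9) yield

$$-2\operatorname{tr}(\tilde Q\tilde G)\le2q\|\chi(-\tilde G)\|_2+\frac{2\tau}a\le\big(\sqrt{2(1+\eta)}+6\eta\big)q^2\le(\sqrt2+7\eta)q^2.$$

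Expanding $\|\tilde Q+\tilde G\|_2^2$ proves (8).

By Lemma 1, $\|Q+G\|_2\le2n(1+\delta\sqrt S)$ and $\|Q\|_2^2\ge(1-\delta)^2n^4/M$. So either $M>\frac\eta{12}n\ln n$, or

$$M\ge\frac{2-\sqrt2-7\eta}{4}\cdot\frac{(1-\delta)^2SF}{(1+\delta\sqrt S)^2}.\tag{11}$$

For $\eta=1/25$ the first alternative reads $M>\sqrt{SF}\ln(SF)/600$. The second implies $M\ge\min\{SF,F/\delta^2\}/256$. Since $SF\ge\sqrt{SF}\ln(SF)$ and $2F\ge S+F$, the lower bound in (4) follows. For the lower bound in (5), take $S=F=n$, let $n\to\infty$, and then let $\eta\to0$.

For the upper bounds let $\Phi$ have $M$ rows and independent standard Gaussian entries. Let $\alpha$ and $\beta$ be the minimum and maximum of $\|\Phi(\mathbf x\otimes\mathbf y)\|$ over unit vectors. Gordon's theorem [2] states that

$$a_M-w\le\mathbb E\alpha\le\mathbb E\beta\le a_M+w.$$

Here $a_M\ge\sqrt{M-1}$ is the mean length of a standard Gaussian vector in $\mathbb R^M$, and $w\le\sqrt S+\sqrt F$ is the Gaussian width of the unit simple tensors.

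Take $M=\lceil4(\sqrt S+\sqrt F)^2/\delta^2\rceil+1$. Then $w\le\delta a_M/2$, so $\mathbb E[(1-\delta/2)\beta-(1+\delta/2)\alpha]\le0$. Some nonzero realization therefore satisfies

$$\frac{\beta^2}{\alpha^2}\le\Big(\frac{1+\delta/2}{1-\delta/2}\Big)^2\le\frac{1+\delta}{1-\delta}.$$

After rescaling it is $\delta$-normed. This gives the upper bounds in (4) and (5). ∎

### C. Proof of the Moment Bound

The first lemma is the standard fact that a state with arbitrarily large symmetric extensions is separable, see [14]. For $H$ on $\mathbb C^S\otimes\mathbb C^F$ and $1\le l\le m$, let $H_l$ act on $\mathbb C^S\otimes(\mathbb C^F)^{\otimes m}$ by applying $H$ to $\mathbb C^S$ and the $l$-th copy of $\mathbb C^F$.

*Lemma 2:* If $H\succeq0$, then $\limsup_{m\to\infty}\big\|\frac1m\sum_{l=1}^mH_l\big\|_\infty\le\operatorname{sep}(H)$.

*Proof:* Write $H=\sum_{a,b}H^{ab}\otimes e_{ab}$ with matrix units $e_{ab}$. Then

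$$\frac1m\sum_lH_l=\sum_{a,b}H^{ab}\otimes R^{(m)}_{ab},$$

where $R^{(m)}_{ab}$ is the average of $e_{ab}$ over the $m$ positions. The commutator of any two such averages has norm at most $2/m$.

Pass to the $C^*$-algebra of bounded sequences modulo sequences tending to zero, whose norm is the limit superior. There the classes $R_{ab}$ commute and generate a commutative unital $C^*$-algebra. For any character $\omega$ of this algebra, the matrix $\rho$ with entries $\rho_{ba}=\omega(R_{ab})$ is positive semidefinite with trace one. Hence

$$\sum_{a,b}H^{ab}\omega(R_{ab})=\operatorname{tr}_{\mathbb C^F}\big(H(I\otimes\rho)\big)$$

has norm at most $\operatorname{sep}(H)$. The norm of $\sum_{a,b}H^{ab}\otimes R_{ab}$ is the supremum of these norms over $\omega$. ∎

The next two lemmas are weak multiplicativity statements of the kind treated in [12], [13]. We claim no novelty for them.

*Lemma 3:* For every real bilinear map $U$ and every $t\in\mathbb N$, we have $\|U^{\boxtimes t}\|_\sigma\le\nu(U)^t$.

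*Proof:* Put $H=Q_U$ and $\lambda=\|U^{\boxtimes t}\|_\sigma^2$. There are unit vectors $\mathbf x\in(\mathbb R^S)^{\otimes t}$ and $\mathbf y\in(\mathbb R^F)^{\otimes t}$ with $\lambda=\langle\mathbf x\otimes\mathbf y,H^{\otimes t}(\mathbf x\otimes\mathbf y)\rangle$.

Fix $m$, let $\mathcal H=\mathbb C^S\otimes(\mathbb C^F)^{\otimes m}$, and consider on $\mathcal H^{\otimes t}$ the operator

$$A=\frac1m\sum_{l=1}^mH_l^{\otimes t}\succeq0.$$

After regrouping the tensor factors, its Rayleigh quotient at $\mathbf x\otimes\mathbf y^{\otimes m}$ equals $\lambda$. Let $W=H_{l_L}\cdots H_{l_1}$, where the indices are independent and uniform in $\{1,\dots,m\}$. Then $A^L=\mathbb E\,W^{\otimes t}$, and so

$$\lambda^L\le\operatorname{tr}A^L\le\mathbb E|\operatorname{tr}W|^t.$$

Let $\kappa$ be the maximum of $\frac1m\sum_l\|H_l\mathbf u\|^t$ over unit vectors $\mathbf u\in\mathcal H$. Conditioning on one index at a time gives $\mathbb E\|W\mathbf u\|^t\le\kappa^L$ for every unit $\mathbf u$. Expanding the trace in an orthonormal basis and using Minkowski's inequality, we obtain $\lambda^L\le(\dim\mathcal H)^t\kappa^L$. Letting $L\to\infty$ yields $\lambda\le\kappa$.

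Now fix $\epsilon>0$ and put $s=\operatorname{sep}(H^2)+\epsilon$. By Lemma 2 there is an $m_0$, independent of $m$, such that the average of $H_l^2$ over any $m_0$ distinct indices has norm at most $s$. For each unit $\mathbf u$, fewer than $m_0$ indices can therefore satisfy $\|H_l\mathbf u\|^2>s$. Thus

$$\lambda\le\kappa\le s^{t/2}+\frac{m_0}m\|H\|_\infty^t.$$

Letting $m\to\infty$ and then $\epsilon\to0$ gives $\lambda\le\nu(U)^{2t}$. ∎

*Lemma 4:* For $r=1,2,3$, let $A_r$ arise from a real bilinear map $U_r$ by any permutation of its three modes. Then

$$\|A_1\boxtimes A_2\boxtimes A_3\|_\sigma\le\nu(U_1)\nu(U_2)\nu(U_3).$$

*Proof:* We first show that any real tensors $A,B$ of order three satisfy

$$\|A\boxtimes B\|_\sigma^2\le\|A\boxtimes A\|_\sigma\|B\boxtimes B\|_\sigma.\tag{12}$$

Regard three unit test vectors for $A\boxtimes B$ as matrices $X_1,X_2,X_3$. By the singular value decomposition, $X_p=Y_p^TZ_p$ with $\|Y_p^TY_p\|_2=\|Z_p^TZ_p\|_2=1$. The value of $A\boxtimes B$ on the test vectors is

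$$\big\langle(Y_1\otimes Y_2\otimes Y_3)A,\ (Z_1\otimes Z_2\otimes Z_3)B\big\rangle.$$

The squared norm of the left vector is the value of $A\boxtimes A$ on the unit vectors $Y_p^TY_p$. The right vector is treated in the same way, and Cauchy–Schwarz gives (12).

Using (12) twice,

$$\|A_1\boxtimes A_2\boxtimes A_3\|_\sigma^2\le\|A_1^{\boxtimes2}\|_\sigma\,\|A_2^{\boxtimes4}\|_\sigma^{1/2}\,\|A_3^{\boxtimes4}\|_\sigma^{1/2}.$$

Since $\|A_r^{\boxtimes t}\|_\sigma=\|U_r^{\boxtimes t}\|_\sigma$, Lemma 3 finishes the proof. ∎

*Lemma 5:* For three pairs $(U_r,V_r)$ of real bilinear maps on $\mathbb R^S\times\mathbb R^F$, where $U_r$ and $V_r$ have equally many slices,

$$\big|\operatorname{tr}(G_{U_1,V_1}G_{U_2,V_2}G_{U_3,V_3})\big|\le\prod_{r=1}^3\nu(U_r)\|V_r\|_2.\tag{13}$$

*Proof:* Write $U(i,a,k)$ for the $(i,a)$ entry of the $k$-th slice of $U$. With $r$ taken modulo $3$, the trace is the sum over all nine indices of

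$$\prod_{r=1}^3U_r(i_r,a_{r+1},k_r)\,V_r(i_{r+1},a_r,k_r).$$

Here $V_r$ shares $k_r$ with $U_r$, it shares $i_{r+1}$ with $U_{r+1}$, and it shares $a_r$ with $U_{r-1}$. So every $U_r$ shares exactly one index with every $V_p$.

Let $A_r$ be $U_r$ with its modes ordered so that mode $p$ is the one shared with $V_p$. The trace is then the value of $A_1\boxtimes A_2\boxtimes A_3$ on three vectors which list the entries of $V_1$, $V_2$ and $V_3$. Apply Lemma 4. ∎

*Proof of Theorem 2:* We first record that every real bilinear map $W$ on $\mathbb R^S\times\mathbb R^F$ satisfies

$$\operatorname{sep}(Q_W)\le2\|W\|_\sigma^2,\qquad\nu(W)\le(2S)^{1/4}\|W\|_\sigma,\qquad\|W\|_2\le\sqrt{SF}\,\|W\|_\sigma.\tag{14}$$

Splitting $\mathbf x$ into real and imaginary parts shows that $\|W(\mathbf x,\mathbf y)\|\le\|W\|_\sigma\|\mathbf x\|\|\mathbf y\|$ for complex $\mathbf x$ and real $\mathbf y$. Splitting $\mathbf y$ as well costs a factor $\sqrt2$, which gives the first inequality. An $S\times F$ matrix satisfies $\|X\|_1\le\sqrt S\|X\|_2$, so its singular value decomposition gives $\|Q_W\|_\infty\le S\|W\|_\sigma^2$. The second inequality now follows from $Q_W^2\preceq\|Q_W\|_\infty Q_W$. The third follows by summing over pairs of basis vectors.

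Next we claim that for every odd $i\ge1$ there are $U',V'$ with

$$G_{U,V}^{\,i}=G_{U',V'},\qquad\|U'\|_\sigma,\|V'\|_\sigma\le(SF)^{(i-1)/4}.\tag{15}$$

This is clear for $i=1$. For the inductive step, note that

$$G_{U,V}^2(Y)=\sum_{k,l}U_kV_l^T\,Y\,U_l^TV_k.$$

Hence $G_{U,V}^2G_{U',V'}=G_{U'',V''}$, with slices

$$U''_{klp}=U_kV_l^TU'_p,\qquad V''_{klp}=V'_pU_l^TV_k.$$

For $W\in\{U,V\}$, summing over basis vectors gives $\sum_k\|W_k\mathbf y\|^2\le S\|\mathbf y\|^2$ and $\sum_k\|W_k^T\mathbf x\|^2\le F\|\mathbf x\|^2$. So for unit $\mathbf x,\mathbf y$,

$$\sum_{k,l,p}(\mathbf x^TU''_{klp}\mathbf y)^2\le\|U'\|_\sigma^2\sum_{k,l}\|V_lU_k^T\mathbf x\|^2\le SF\|U'\|_\sigma^2,$$

$$\sum_{k,l,p}(\mathbf x^TV''_{klp}\mathbf y)^2\le\|V'\|_\sigma^2\sum_{k,l}\|U_l^TV_k\mathbf y\|^2\le SF\|V'\|_\sigma^2.$$

This proves (15).

Finally take $i=j-2$ and apply Lemma 5 to $G_{U,V}G_{U,V}G_{U',V'}$. By (14) and (15),

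$$|\operatorname{tr}G_{U,V}^{\,j}|\le\big((2S)^{1/4}\sqrt{SF}\big)^3(SF)^{(j-3)/2},$$

which is (6). ∎

## III. APPLICATIONS

*a) Sparse Circular Convolutions:* Let $I,J\subset\mathbb Z_N$ be properly separated, that is, $|I|=S$, $|J|=F$ and $|I+J|=SF$. Such sets exist whenever $SF\le N$. For real $\mathbf s$ and $\mathbf h$ supported on $I$ and $J$, the entries of $\mathbf s\circledast\mathbf h$ on $I+J$ are the products $s_ih_j$. Hence the least number of rows of a real matrix $\Phi$ with

$$(1-\delta)\|\mathbf z\|^2\le\|\Phi\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2\quad\text{for all such }\mathbf z=\mathbf s\circledast\mathbf h$$

is exactly $\mu(S,F,\delta)$. For $S=F$ and $(\ln S)^{-1/2}\le\delta\le1/2$ this is $\Theta(S/\delta^2)$, even if $\Phi$ is designed with knowledge of both supports. In this range, the number of measurements resulting from [1, Eq. (36)] is optimal up to a factor $\mathcal O(\log(1/\delta))$.

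*b) Norm Bounds of Bilinear Maps:* Let $T\colon\mathbb R^n\times\mathbb R^n\to\mathbb R^M$ satisfy

$$\alpha\|\mathbf x\|\|\mathbf y\|\le\|T(\mathbf x,\mathbf y)\|\le\beta\|\mathbf x\|\|\mathbf y\|$$

for all $\mathbf x,\mathbf y$, with $\alpha>0$. If $M<(n\ln n)/300$, then

$$\frac\beta\alpha\ge1+\frac1{18}\sqrt{\frac nM}.\tag{16}$$

Indeed, a multiple of $T$ is $\delta$-normed with $\delta=(\beta^2-\alpha^2)/(\beta^2+\alpha^2)$, and $\beta/\alpha\ge1+\delta$. By (4), either $\delta>1/2$ or $\delta^2\ge n/(300M)$. Since $M\ge n$, both cases give (16).

*c) Small Distortions:* Below $\delta=(\ln n)^{-1/2}$ the lower bound in (4) stops growing. The third moment continues it with a smaller exponent.

*Corollary 1:* For all $S,F\in\mathbb N$ and $0<\delta\le1/2$,

$$\mu(S,F,\delta)\ge\frac1{1500}\min\Big\{\frac{S+F}{\delta^{3/2}},\ (SF)^{3/5}\Big\}.\tag{17}$$

*Proof:* Let $T$ be $\delta$-normed and put $D=Q+G$. By Lemma 1, the inequality $\|E\|_3^3\le\|E\|_\infty\|E\|_2^2$, and the rank bound,

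$$\|D\|_3\le2(SF)^{1/3}+2\delta SF^{1/3},\qquad\|Q\|_3\ge\frac{\operatorname{tr}Q}{M^{2/3}}\ge\frac{SF}{2M^{2/3}}.$$

If $\|D\|_3\ge\|Q\|_3/10$, these give $M\ge80^{-3/2}\min\{SF,F\delta^{-3/2}\}$, which implies (17).

Otherwise Hölder's inequality for Schatten norms yields

$$-\operatorname{tr}G^3=\operatorname{tr}(Q-D)^3\ge(2-1.1^3)\|Q\|_3^3\ge\tfrac23\operatorname{tr}Q^3.$$

Let $X_k$ be orthonormal eigenvectors of $Q$ with eigenvalues $\lambda_k$. Put $U_k=\lambda_k^{1/4}X_k$ and $V_k=\lambda_k^{3/4}X_k$. Then $G_{U,V}=G$ and $\|V\|_2^2=\operatorname{tr}Q^{3/2}$. Moreover $\nu(U)^4=\operatorname{sep}(Q)\le3$ by (14). Lemma 5 and Hölder's inequality give

$$\tfrac23\operatorname{tr}Q^3\le3^{3/4}(\operatorname{tr}Q^{3/2})^{3/2}\le3^{3/4}(\operatorname{tr}Q)^{9/8}(\operatorname{tr}Q^3)^{3/8}.$$

Hence $\operatorname{tr}Q^3\le8(\operatorname{tr}Q)^{9/5}$. Since $\operatorname{tr}Q^3\ge(\operatorname{tr}Q)^3/M^2$ and $\operatorname{tr}Q\ge SF/2$, we obtain $M\ge(SF)^{3/5}/5$. ∎

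For $S=F=n$ and $\delta\le n^{-2/15}$, the bound (17) has the exponent $6/5$ that [8] obtained for exact integer formulas.

*d) Complex Sums of Squares:* Theorem 2 does not require $U=V$. It therefore also applies when the output energy is computed by an indefinite form, as happens in the complex problem of [9], [10].

*Corollary 2:* Let $f_1,\dots,f_M$ be bilinear forms in $n+n$ variables with complex coefficients such that

$$\sum_kf_k(\mathbf x,\mathbf y)^2=\|\mathbf x\|^2\|\mathbf y\|^2\quad\text{for all }\mathbf x,\mathbf y\in\mathbb R^n.$$

If $\sum_k|f_k(\mathbf x,\mathbf y)|^2\le B$ on real unit vectors, then

$$M\ge\frac{n\ln n}{32B}.\tag{18}$$

*Proof:* Clearly $B\ge1$. Fixing $\mathbf x\ne\mathbf 0$ and comparing the ranks of the quadratic forms in $\mathbf y$ gives $M\ge n$. We may assume $M\le n^2/16$, since otherwise (18) is immediate.

Let $A_k+iC_k$ be the matrix of $f_k$, with $A_k,C_k$ real. Let $U$ have the slices $A_k,C_k$, and let $V$ have the slices $A_k,-C_k$. Then $\|U\|_\sigma,\|V\|_\sigma\le\sqrt B$. The operator $G'=G_{U,V}$ is the partial transpose of the symmetric operator

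$$Q'=\sum_k\big(\langle A_k,\cdot\rangle A_k-\langle C_k,\cdot\rangle C_k\big),$$

which has rank at most $2M$ and trace $n^2$. The polarization argument of Lemma 1 does not use positivity, and with $\delta=0$ it gives $G'=2I-Q'$. Thus $\operatorname{tr}G'=n^2$, and $G'$ has the eigenvalue $2$ with multiplicity at least $n^2-2M\ge7n^2/8$.

Put $a=8M/n^2\le1/2$, so that $\sin(2a)\ge5a/3$. Bounding the sine by $-1$ on the remaining $2M$ eigenvalues gives

$$\operatorname{tr}\big(\sin(aG')-aG'\big)\ge\Big(\frac78\cdot\frac53-\frac14-1\Big)an^2\ge M\ge n.$$

The function $\sin\lambda-\lambda$ contains only odd powers $j\ge3$. By Theorem 2, the left side is therefore at most

$$(2n)^{3/4}\sinh(aBn)\le n^{3/4}e^{8BM/n}.$$

Comparing the two bounds proves (18). ∎

## IV. CONCLUSIONS

For balanced inputs and fixed distortion, the Gaussian sampling rate on the real simple tensors cannot be improved by more than an absolute constant, whatever algebraic structure the measurement matrix has. The obstruction is a balance of signs in the spectrum of the partially transposed Gram operator.

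The exponent $2$ of $1/\delta$ is proved here only for $\delta\ge(\ln n)^{-1/2}$. The restriction comes from the factor $e^{2a}$ in (10), which is the cost of approximating the sign function by odd powers. It cannot be dropped entirely, since $\mu(n,n,0)=\mathcal O(n^2/\log n)$. We conjecture that there is a $c>0$ such that $\mu(n,n,\delta)=\Theta(n/\delta^2)$ whenever $n^{-c}\le\delta\le1/2$.

## REFERENCES

[1] P. Walk and P. Jung, "Compressed sensing on the image of bilinear maps," arXiv:1205.4933, 2012.

[2] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, Springer, 1988.

[3] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] Y. Zhang and J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116.

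[5] K. G. Larsen and J. Nelson, "Optimality of the Johnson–Lindenstrauss lemma," in *Proc. FOCS*, 2017.

[6] N. Alon, "Problems and results in extremal combinatorics I," *Discrete Math.*, vol. 273, 2003.

[7] D. B. Shapiro, *Compositions of Quadratic Forms*. de Gruyter, 2000.

[8] P. Hrubeš, A. Wigderson and A. Yehudayoff, "An asymptotic bound on the composition number of integer sums of squares formulas," *Canad. Math. Bull.*, vol. 56, 2013.

[9] P. Hrubeš, A. Wigderson and A. Yehudayoff, "Non-commutative circuits and the sum-of-squares problem," *J. Amer. Math. Soc.*, vol. 24, 2011.

[10] P. Hrubeš, "A subquadratic upper bound on sum-of-squares composition formulas," in *Proc. CCC*, LIPIcs vol. 300, 2024.

[11] S. Nezami and M. Walter, "Multipartite entanglement in stabilizer tensor networks," *Phys. Rev. Lett.*, vol. 125, 2020.

[12] A. Montanaro, "Weak multiplicativity for random quantum channels," *Commun. Math. Phys.*, vol. 319, 2013.

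[13] "Exact multiplicativity under conjugate pairing: QMA(k) parallel repetition, channel norms, and entanglement," arXiv:2612.47141.

[14] A. C. Doherty, P. A. Parrilo and F. M. Spedalieri, "Complete family of separability criteria," *Phys. Rev. A*, vol. 69, 2004.
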